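\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\xx}{\mathbf{x}}

\begin{document}

\title{Pseudocodeword weight versus rate\\ for non-binary LDPC codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The redundancy that a long linear code needs in order to have minimum graph-cover pseudocodeword weight $\delta n$ on the $q$-ary symmetric channel is determined up to an absolute constant factor. Over every finite field it is at least $\delta+\frac{\delta}{4}\ln\frac1\delta-o(1)$. This holds for every parity-check matrix, and for every constraint graph with $o(n)$ equations per node and no hidden variables. Enlarging the field thus saves at most a constant factor over binary codes. For vector symbols of dimension $s$ the answer has order $\delta+\frac{\delta}{s}\ln\frac1\delta$, and the Singleton bound is approached as $s$ grows. Random errors behave differently. For every field and every error probability $p\le 1/4$, there are LDPC codes that come within an absolute constant factor of the Shannon redundancy under linear programming decoding.
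\end{abstract}

\section{Introduction}

Low density parity check (LDPC) codes over large alphabets can outperform binary ones \cite{da98}, and for the minimum distance the advantage is well understood. A binary code of rate $R$ and small relative distance $\delta$ needs redundancy $1-R$ of order $\delta\ln(1/\delta)$, whereas codes over large fields approach the Singleton bound $1-R=\delta$. Linear programming (LP) decoding \cite{fe05,fl09} is governed instead by the pseudocodewords of the constraint graph \cite{ko03}. Kelley, Sridhara and Rosenthal \cite{ke06} defined the weight of a pseudocodeword on the $q$-ary symmetric channel. They showed that the minimum weight $w_{\min}$ obeys the same tree bound as in the binary case, and asked for finer bounding techniques. Later LP guarantees for $q$-ary expander codes \cite{sk11} and cycle codes \cite{ap26} likewise do not capture the gain in $q$ that is available to maximum-likelihood (ML) decoding. In the other direction, upper bounds are known for binary codes in terms of the row weight \cite{vo06} or the dual distance \cite{zu12}.

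In this paper, we determine how much the alphabet can help. Our main result is that every linear code over every finite field with $w_{\min}\ge\delta n$ satisfies
\begin{equation}
1-R\ \ge\ \delta+\frac{\delta}{4}\ln\frac1\delta-o(1).\label{main}
\end{equation}
The field may grow with the length $n$, and the edge weights are arbitrary. The graph may have any number of redundant constraint nodes, each with up to $o(n)$ equations. Binary codes already attain this order \cite{fe07}. For parity-check matrices the bound also holds over finite commutative rings. It can be escaped with vector symbols and singular matrices as edge weights. For symbols of dimension $s$ the optimal redundancy has order $\delta+\frac\delta s\ln\frac1\delta$, and as $s$ grows LP decoding approaches half the Singleton bound.

We then show that (\ref{main}) has no counterpart for random errors. For every field and every error probability $p\le1/4$, ordinary LDPC codes under LP decoding reach the Shannon redundancy up to an absolute constant factor. Over large fields, high-girth cycle codes of check degree $k$, with a small fraction of checks appended, are decoded for any $p<1/(k-1)$. Hence, for large $q$ and high rate, the fraction of random errors corrected exceeds by an unbounded factor the relative minimum pseudocodeword weight of every linear code of that rate. (LP decoding reaches capacity on binary-input channels if large generalized constraints are allowed \cite{fs05}; our two results use single parity checks.)

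Section II collects the facts on binary codes that we need. Section III proves the upper bound, then the matching constructions, and then the results on random errors. Section IV lists some open questions. Throughout, pseudocodewords come from finite graph covers and every variable node is transmitted. Our decoding statements concern the LP decoder only.

\section{Binary LDPC codes}

Write $[n]=\{1,\dots,n\}$ and $\omega(B)=\sum_{i\in B}\omega_i$. The letter $K$ denotes absolute constants, not always the same. A binary pseudocodeword $\omega$ satisfies
\begin{equation}
\omega_i\le\sum_{j\sim c,\ j\ne i}\omega_j\label{cone}
\end{equation}
for each check $c$ and each neighbor $i\sim c$. The results of this section are essentially known \cite{fe07,be08,ba15}. We prove them in the form used later; the second proof is the argument of \cite{be08}.

\begin{definition}
A $d$-left regular bipartite graph is a $(z,\varepsilon)$-expander if every set of $a\le z$ variable nodes has at least $(1-\varepsilon)da$ neighbors.
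\end{definition}

\begin{lemma}\label{exp}
{\em Let $1\le z\le N$, $0<\varepsilon<1$, $\varepsilon d\ge2+\ln(N/z)$ and $M\ge8z/\varepsilon$. Take $d$ groups of $M$ checks, and join each of $N$ variable nodes to an independent uniform check in each group. The graph is a $(z,\varepsilon)$-expander with probability at least $1-1/z$.}
\end{lemma}

\begin{IEEEproof}
Expose the edges of a set of $a\le z$ variable nodes one at a time. Each repeats an earlier neighbor with probability at most $a/M$. By the Chernoff bound, more than $\varepsilon da$ repeats occur with probability at most $(\ee a/\varepsilon M)^{\varepsilon da}\le(a/\ee z)^{\varepsilon da}$. Multiplying by $\binom Na\le(\ee N/a)^a$ gives at most $(a/\ee z)^a\le a\ee^{-a}/z$. The sum over $a$ is less than $1/z$.
\end{IEEEproof}

\begin{lemma}\label{spread}
{\em In a $(2z,\varepsilon)$-expander with $n\ge 2z$ variable nodes, let numbers $0\le\omega_{ic}\le\omega_i$ be given on the edges and nodes. Suppose that $\omega_{ic}\le\sum_{j\ne i}\omega_{jc}$ on every edge, and that $\sum_c\omega_{ic}\ge\gamma d\,\omega_i$ for every $i$, where $\gamma>0$. Then $\omega(B)\le(4\varepsilon/\gamma)\,\omega([n])$ whenever $|B|\le z$.}
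\end{lemma}

\begin{IEEEproof}
We may assume that $\omega_1\ge\dots\ge\omega_n$ and $B=[z]$. Call an edge $jc$ late if $c$ has a neighbor $i\in B$ with $i<j$, and let $\nu_j$ count the late edges at $j$.

By expansion, $\nu([l])\le\varepsilon dl$ for $l\le z$, and $\nu(B\cup B')\le2\varepsilon dz$ whenever $|B'|\le z$. For $l>z$, cover $[l]\setminus B$ by $\lceil l/z\rceil-1$ such sets $B'$. This gives $\nu([l])\le2\varepsilon dl$ for all $l$, and summation by parts yields $\sum_j\nu_j\omega_j\le2\varepsilon d\,\omega([n])$.

At a check $c$ adjacent to $B$ all edges but one are late. So $\sum_{i\in B}\omega_{ic}$ is at most twice the sum of $\omega_j$ over the late edges $jc$. Summing over $c$ gives $\gamma d\,\omega(B)\le4\varepsilon d\,\omega([n])$.
\end{IEEEproof}

\begin{theorem}\label{extra}
{\em Let $0<\xi<1$ and $0<\zeta\le1/4$. For all large $n$ there is a zero-one matrix with $n$ columns, at most $K\xi^{-2}\zeta\ln(1/\zeta)\,n$ rows, and bounded row and column weights, such that every $\omega\ge0$ satisfying (\ref{cone}) has
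\[\omega(B)\le\xi\,\omega([n])\quad\mbox{whenever }|B|\le\zeta n.\]}
\end{theorem}

\begin{IEEEproof}
Let $z=\lceil\zeta n\rceil$. Take a $(2z,\xi/4)$-expander from Lemma~\ref{exp} with the least admissible $d$ and $M$, and apply Lemma~\ref{spread} with $\omega_{ic}=\omega_i$ and $\gamma=1$. Finally, split each row into rows of disjoint supports and weight at most $\lceil n/M\rceil$. This at most doubles the number of rows, and it only strengthens (\ref{cone}).
\end{IEEEproof}

With $\xi=1/3$ this gives binary codes with $w_{\min}\ge\delta n$ and $1-R=O(\delta\ln(1/\delta))$ for small $\delta$. The Hamming bound shows that this order is optimal.

\section{Non-binary LDPC codes}

Let $\FF$ be a finite field and let the alphabet be $\FF^s$, of size $q$. A constraint graph $G$ has {\em type} $(s,b)$ if each constraint node $c$ imposes a system
\[\sum_{i}H_{c,i}\,x_i=0,\qquad H_{c,i}\in\FF^{b\times s},\]
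on the word $\xx=(x_1,\dots,x_n)$. The number of constraint nodes is arbitrary. The code $\mathcal C$ is the set of common solutions, and its rate is $R=\dim_\FF\mathcal C/(sn)$. A parity-check matrix over $GF(q)$ has type $(1,1)$, and a Tanner code whose subcodes have redundancy at most $b$ has type $(1,b)$.

\subsection{Pseudocodewords and their weight}

As in \cite{ke06}, a pseudocodeword is an $n\times q$ matrix $F=(f_{i,a})$ that comes from a codeword of a finite cover of $G$. The entry $f_{i,a}$ is the fraction of copies of node $i$ that carry the symbol $a$. Equivalently, for each $c$ there is a random word $\xx$, with rational probabilities, that satisfies constraint $c$ and has $\Pr(x_i=a)=f_{i,a}$ for all $i,a$ \cite{fl09}. (To build the cover, clear denominators and match copies that carry equal symbols.) We call $\xx$ the local word at $c$.

Put $\omega_i=1-f_{i,0}$, and call $F$ nonzero if $\omega\ne0$. For type $(1,1)$, the vector $\omega$ satisfies (\ref{cone}) \cite{ke06}, so Theorem~\ref{extra} applies over every field. Splitting a check as in that theorem creates no new pseudocodewords, since the local words of the pieces can be combined independently.

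On the $q$-ary symmetric channel we may assume that the zero word is sent \cite{fl09}. Let $\rr$ be the received word and $S$ its support. The LP decoder succeeds exactly when
\begin{equation}
\Delta(\rr,F):=\sum_{i\notin S}\omega_i-\sum_{i\in S}f_{i,r_i}>0\label{delta}
\end{equation}
for every nonzero pseudocodeword $F$.

\begin{definition}[\cite{ke06}]
Order the rows of $F$ by decreasing value of $\max_{a\ne0}f_{i,a}$, breaking ties by index. Let $e$ be least such that the first $e$ of these values sum to at least the sum of $\omega_i$ over the other rows. The weight of $F$ is $2e$ in the case of equality and $2e-1$ otherwise. The least weight of a nonzero pseudocodeword is $w_{\min}$ (infinite if there is none).
\end{definition}

The weight of a codeword is its Hamming weight, so $w_{\min}\le d_{\min}$. If the LP decoder corrects every pattern of at most $t$ errors, then $w_{\min}\ge2t+1$. Upper bounds on $w_{\min}$ are therefore also upper bounds on the LP decoding radius.

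\subsection{An upper bound for all fields}

\begin{theorem}\label{upper}
{\em Let $G$ have type $(s,b)$ and represent a nonzero code of length $n$ and rate $R$. For every integer $w$ with $4b+2<w\le w_{\min}$,
\[sn(1-R)\ \ge\ s(w-1)+\frac{w-4b-2}{4}\ln\frac nw-b.\]
In particular, if $w_{\min}\ge\delta n$ with $\delta\in(0,1)$ fixed and $b=o(n)$, then, uniformly in $\FF$ and $s$,
\[1-R\ \ge\ \delta+\frac{\delta}{4s}\ln\frac1\delta-o(1).\]}
\end{theorem}

For $X\subseteq[n]$, let $\rho_c(X)$ be the rank of the block row $(H_{c,i})_{i\in X}$. Let $\rho(X)$ be the rank of all these block rows together. We first show that a light pseudocodeword lives on any set $X$ on which no constraint loses rank quickly. For a binary parity-check matrix and $X=[n]$, this is the idea behind the bounds in \cite{vo06,zu12}.

We use two results of Edmonds \cite[Chs.~40 and 44]{sc03}.
\begin{itemize}
\item If $g$ is an integer-valued, nondecreasing, submodular function on the subsets of $X$ with $g(\emptyset)=0$, then $m(Z)=\min_{J\subseteq Z}(g(J)+|Z\setminus J|)$ is the rank function of a matroid.
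\item The convex hull of the indicator vectors of the spanning sets of a matroid with rank function $m$ consists of all $y\in[0,1]^X$ with $y(Y)\ge m(X)-m(X\setminus Y)$ for all $Y\subseteq X$.
\end{itemize}

\begin{lemma}\label{light}
{\em Let $X\subseteq[n]$, let $t$ be an integer with $1\le t<|X|$, and put $\eta=t/|X|$. Suppose that
\begin{equation}
\eta|Y|\ge2\big(\rho_c(X)-\rho_c(X\setminus Y)\big)\label{hall}
\end{equation}
for all constraint nodes $c$ and all $Y\subseteq X$. Then $w_{\min}\le2t$.}
\end{lemma}

\begin{IEEEproof}
Fix a word $\rr$ whose support $S\subseteq X$ has size $t$. Define $F$ by $f_{i,0}=1$ for $i\notin X$ and
\[f_{i,a}=(1-\eta)\,\chi(a=r_i)+\eta/q\qquad(i\in X),\]
where $\chi$ is the indicator function. We construct a local word for $F$ at each node $c$.

Let $m$ be the matroid rank function obtained from $g=2\rho_c$. For $J\subseteq Z\subseteq X$, inequality (\ref{hall}) with $Y=X\setminus J$ and the bound $\eta\le1$ give
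\[2\rho_c(J)+|Z\setminus J|\ge2\rho_c(X)-\eta|X\setminus Z|.\]
Hence $m(X)=2\rho_c(X)$ and $m(Z)\ge m(X)-\eta|X\setminus Z|$. The constant vector $\eta$ therefore lies in the spanning set polytope. So there is a random set $Z\subseteq X$, with rational probabilities, such that always $m(Z)=2\rho_c(X)$, and $\Pr(i\in Z)=\eta$ for each $i\in X$.

For such a set, taking $J=Z$ in the formula for $m(Z)$ shows that $\rho_c(Z)=\rho_c(X)$. Taking $J=Z\setminus\{i\}$ gives $2\rho_c(X)\le2\rho_c(Z\setminus\{i\})+1$. Since ranks are integers,
\begin{equation}
\rho_c(Z\setminus\{i\})=\rho_c(X)\quad\mbox{for every }i\in Z.\label{twice}
\end{equation}

Given $Z$, set $x_i=r_i$ for $i\notin Z$, and choose the symbols on $Z$ uniformly among those that satisfy $c$. Such choices exist because $\rr$ is supported on $X$ and $\rho_c(Z)=\rho_c(X)$. By (\ref{twice}), every value of a given $x_i$ with $i\in Z$ has the same positive number of completions. So $x_i$ is uniform, and $\xx$ has the marginals $F$. Thus $F$ is a nonzero pseudocodeword.

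Put $\eta'=\eta(1-1/q)$. The first $t$ rows in the definition of weight are those of $S$, and they contribute $t(1-\eta')$. The other rows contribute $(|X|-t)\eta'$, which is smaller because $\eta'|X|<t$. Hence $F$ has weight at most $2t$.
\end{IEEEproof}

The theorem follows by shortening the code repeatedly, as in the proofs of the Griesmer bound and of the Singleton bound for codes with locality \cite{go12}.

\begin{IEEEproof}[Proof of Theorem~\ref{upper}]
Let $t=\lceil w/2\rceil-1$. Then $2t\le w-1$ and $t\ge w/2-1>2b$. Also $n\ge d_{\min}\ge w$. Start from $X_0=[n]$.

Suppose that $|X_l|\ge w-1$. Since $w_{\min}>2t$, condition (\ref{hall}) fails for $X_l$ at some $c$ and $Y$. Put $X_{l+1}=X_l\setminus Y$ and $j_l=\rho_c(X_l)-\rho_c(X_{l+1})$. Then $1\le j_l\le b$ and $0<|Y|<2j_l|X_l|/t$, so
\begin{equation}
\ln\frac{|X_l|}{|X_{l+1}|}\le-\ln\Big(1-\frac{2j_l}{t}\Big)\le\frac{2j_l}{t-2b}.\label{shrink}
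\end{equation}
The row space of $c$, restricted to $X_l$, has a subspace of dimension $j_l$ that vanishes on $X_{l+1}$. This subspace lies in the row space of the whole system restricted to $X_l$. Hence
\begin{equation}
\rho(X_l)\ge\rho(X_{l+1})+j_l.\label{drop}
\end{equation}

Let $X_L$ be the last set of size at least $w-1$. Summing (\ref{shrink}) over $0\le l\le L$ gives
\[j_0+\dots+j_L\ge\frac{t-2b}{2}\ln\frac nw\ge\frac{w-4b-2}{4}\ln\frac nw.\]
No nonzero codeword is supported on $w-1$ positions, so $\rho(X_L)\ge s(w-1)$. By (\ref{drop}),
\[sn(1-R)=\rho(X_0)\ge s(w-1)+j_0+\dots+j_{L-1}.\]
Since $j_L\le b$, the first bound follows. For the second, take $w=\lceil\delta n\rceil$.
\end{IEEEproof}

Over large fields there are codes with $d_{\min}/n$ close to $1-R$. By Theorem~\ref{upper}, every graph of type $(1,o(n))$ for such a code has $w_{\min}/d_{\min}=O(1/\ln\frac1{1-R})$ at high rates. The bound extends to codes over integer rings \cite{sr05} and to edge weights from the general linear group \cite{ra05}.

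\begin{corollary}\label{rings}
{\em The bounds of Theorem~\ref{upper}, with $s$ and $b$ replaced by $1$, hold for a nonzero code that is given by

(a) a parity-check matrix $H$ over a finite commutative ring $\Lambda$, where $R=\frac1n\log_{|\Lambda|}|\mathcal C|$; or

(b) a graph of type $(s,s)$ in which every $H_{c,i}$ is zero or invertible.}
\end{corollary}

\begin{IEEEproof}
(a) Take a composition series $0=I_0\subset\dots\subset I_L=\Lambda$ of ideals, with $I_l/I_{l-1}\cong\Lambda/\mathfrak m_l$ and $\mathfrak m_l$ maximal. The quotient $(\mathcal C\cap I_l^n)/(\mathcal C\cap I_{l-1}^n)$ embeds in the code defined by $H$ over the field $\Lambda/\mathfrak m_l$. As $|\Lambda|=\prod_l|\Lambda/\mathfrak m_l|$, one of these codes, say the one over $\Lambda/\mathfrak m$, has rate at least $R$.

In a finite commutative ring, every maximal ideal $\mathfrak m$ is the annihilator of some element $u$. The injective $\Lambda$-linear map $a+\mathfrak m\mapsto au$ turns each pseudocodeword over $\Lambda/\mathfrak m$ into one over $\Lambda$ of the same weight. So the minimum weight over $\Lambda/\mathfrak m$ is at least $w_{\min}$, and Theorem~\ref{upper} applies to that code.

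(b) Here $\rho_c/s$ is a submodular function with values in $\{0,1\}$. Repeat the two proofs above with $\rho_c/s$ and $\rho/s$ in place of $\rho_c$ and $\rho$.
\end{IEEEproof}

\subsection{Matching lower bounds}

Remark 3.1 of \cite{ke06} notes that the tree argument needs edge weights that annihilate no nonzero symbol. Edge weights that do annihilate symbols turn out to be useful. With weights of rank one, Theorem~\ref{upper} is tight up to an absolute constant.

\begin{theorem}\label{match}
{\em For every finite field $\FF$, every $s\ge1$, every $0<\delta<1$ and all large $n$, there is a graph of type $(s,1)$ and bounded degree with $w_{\min}\ge\delta n$ and
\[1-R\le K\Big(\delta+\frac\delta s\ln\frac1\delta\Big).\]}
\end{theorem}

\begin{IEEEproof}
Let $z=\lceil\delta n/2\rceil$, $M=528z$ and
\[d=\max\{6s,\lceil33(2+\ln(1/\delta))\rceil\}.\]
Lemma~\ref{exp} gives a $(2z,1/33)$-expander with $d$ groups of $M$ checks. Since $d\ge6s$, the Gilbert--Varshamov bound gives linear forms $\phi_1,\dots,\phi_d$ on $\FF^s$ of which at least $d/4$ are nonzero at each nonzero symbol. Let a check $c$ in group $l$ impose $\sum_{i\sim c}\phi_l(x_i)=0$. Then $1-R\le dM/(sn)$, which has the required order.

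For a nonzero pseudocodeword, let $\omega_{ic}$ be the sum of $f_{i,a}$ over all $a$ with $\phi_l(a)\ne0$. A vanishing sum never has exactly one nonzero term. So Lemma~\ref{spread} applies with $\gamma=1/4$, and $\omega(S)\le\frac{16}{33}\omega([n])$ for $|S|\le z$. Hence $\Delta\ge\omega([n])-2\omega(S)>0$, and $w_{\min}\ge2z+1$. Splitting the checks makes their degrees bounded.
\end{IEEEproof}

As $s\to\infty$, the constant factor disappears. The codes below are those of Roth and Skachek \cite{ro06}, in the line of \cite{al95}. What is new is that LP decoding corrects them up to nearly half the distance. The LP analysis in \cite{fs05,sk11}, which puts the symbols on the edges, reaches about a quarter of the designed distance.

\begin{theorem}\label{singleton}
{\em For every finite field $\FF$, every $0<\delta<1$ and every $\varepsilon>0$, there are $s$ and an infinite family of graphs of type $(s,s)$ and bounded degree with $w_{\min}\ge\delta n$ and $R\ge1-\delta-\varepsilon$.}
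\end{theorem}

\begin{IEEEproof}
Choose rationals $0<\alpha<1$ and $\beta>\delta$ with $\beta/(1-\alpha)<\min\{1,\delta+\varepsilon\}$. Let $D$ be large, with $\alpha D$ and $\beta D$ integers. There are infinitely many $D$-regular bipartite graphs, with $n$ nodes on each side, whose biadjacency matrix $DP$ has second singular value at most $\lambda D$, where $\lambda=2/\sqrt D$ \cite{ma15}. Write $\langle u,v\rangle=\frac1n\sum_iu_iv_i$, let $\|u\|$ be the associated norm, and let $\bar u$ be the mean. Then
\begin{equation}
|\langle u,Pv\rangle-\bar u\bar v|\le\lambda\|u\|\|v\|.\label{mix}
\end{equation}

Take Reed--Solomon codes $\mathcal A$ and $\mathcal B$ of length $D$ and distances $\alpha D$ and $\beta D$ over an extension of $\FF$. The alphabet is $\mathcal A\cong\FF^s$. Each variable node places the coordinates of its symbol on its $D$ edges, and each constraint node requires a word of $\mathcal B$ on its edges. A constraint has at most $s\beta/(1-\alpha)$ equations over $\FF$. This gives the stated type and rate.

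Let $F$ be a nonzero pseudocodeword. Let $\omega_{ic}$ be the probability that edge $ic$ is nonzero. Let $\mu_c$ be the probability that the local word at $c$ is nonzero on some edge of $c$. Then $\omega_{ic}\le\min\{\omega_i,\mu_c\}$ and
\begin{equation}
\sum_c\omega_{ic}\ge\alpha D\omega_i,\qquad\sum_i\omega_{ic}\ge\beta D\mu_c.\label{dist}
\end{equation}
So $\alpha\omega\le P\mu$ and $\beta\mu\le P^T\omega$, which imply
\[\alpha\beta\|\mu\|\le\alpha\|\omega\|\le\bar\mu+\lambda\|\mu\|.\]
Put $L=2/(\alpha\beta)$. For $\lambda\le1/L$ we obtain $\|\mu\|\le L\bar\mu$ and $\|\omega\|\le L\bar\mu$. In particular, $\bar\mu>0$.

Choose $\theta$ and a vector $\tau\in[0,1]^n$ of mean $\alpha$ such that $\tau_c=1$ if $\mu_c>\theta$ and $\tau_c=0$ if $\mu_c<\theta$. Put $v_c=\max\{\mu_c-\theta,0\}$ and $Q=\theta+\bar v/\alpha$. Then $\langle\tau,\mu\rangle=\alpha Q$ and $Q\ge\bar\mu$. Let $\rr$ have support $S$ of size $\sigma n$, with indicator vector $1_S$.

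For $i\in S$, the symbol $r_i$ is nonzero on at least $\alpha D$ edges $ic$, and on each of them $f_{i,r_i}\le\mu_c\le\theta+v_c$. Thus $f_{i,r_i}\le\theta+(Pv)_i/\alpha$, and (\ref{mix}) gives
\[\frac1n\sum_{i\in S}f_{i,r_i}\le\sigma Q+\frac{\lambda L}{\alpha}Q.\]
Let $u$ equal $\omega$ outside $S$ and zero on $S$. By (\ref{dist}) and the bound on $\omega_{ic}$,
\[(P^Tu)_c\ge\big(\beta-(P^T1_S)_c\big)\mu_c.\]
Take the inner product with $\tau$ and apply (\ref{mix}) to both sides:
\[\alpha\bar u+\lambda LQ\ge(\beta-\sigma)\alpha Q-\lambda LQ.\]
Combining the two estimates,
\[\Delta(\rr,F)\ge nQ\,(\beta-2\sigma-3\lambda L/\alpha).\]
For large $D$ this is positive whenever $\sigma\le(\beta+\delta)/4$. Hence $w_{\min}\ge(\beta+\delta)n/2-1\ge\delta n$ for large $n$.
\end{IEEEproof}

\begin{remark}
By Theorem~\ref{upper}, any such family needs $s\ge\delta\ln(1/\delta)/(4\varepsilon)$, however large the field is. By Corollary~\ref{rings}, it also needs nonzero singular edge weights once $\varepsilon<\frac\delta4\ln\frac1\delta$.
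\end{remark}

\subsection{Random errors on the $q$-ary symmetric channel}

We return to parity-check matrices over $GF(q)$. On the $q$-ary symmetric channel with error probability $p$, the Shannon redundancy is
\[h_q(p)=p\log_q\frac{q-1}{p}+(1-p)\log_q\frac1{1-p}.\]

\begin{theorem}\label{random}
{\em For every prime power $q$ and every $0<p\le1/4$, there is a sequence of parity-check matrices over $GF(q)$, with bounded row and column weights and
\[1-R\le K\,h_q(p),\]
whose block error probability under LP decoding tends to zero. The constant $K$ depends on neither $q$ nor $p$.}
\end{theorem}

Inequality (\ref{cone}) does not see the values of the symbols, so we use the following refinement. For $q=3$ it is among the inequalities of \cite{sk10}; see also \cite{rh17} for prime fields.

\begin{lemma}\label{local}
{\em For every pseudocodeword, every edge $ic$ and every $a\ne0$,
\[\omega_i+f_{i,a}\le\sum_{j\sim c,\ j\ne i}(\omega_j+f_{j,a_j}),\]
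where $a_j=-H_{c,i}\,a/H_{c,j}$.}
\end{lemma}

\begin{IEEEproof}
By averaging, it suffices to treat a single word satisfying $c$. If $x_i\ne0$, some other neighbor is nonzero. If $x_i=a$, either at least two other neighbors are nonzero, or exactly one neighbor $j$ is, and then $x_j=a_j$.
\end{IEEEproof}

We assign checks to errors as in \cite{fe07,dd08}. A few exceptional positions remain. They are absorbed by Theorem~\ref{extra}, in the spirit of the asymptotic strength of \cite{ba15}.

\begin{IEEEproof}[Proof of Theorem~\ref{random}]
Let $L=\log_q(1/p)$, $d=8+8\lceil L\rceil$, $z=\lceil2pn\rceil$ and $M=64z$. Draw a graph on $n$ variable nodes by the procedure of Lemma~\ref{exp}, with independent uniform nonzero edge weights. Append the checks of Theorem~\ref{extra} with $\xi=1/7$ and $\zeta=p^2$. Since
\[h_q(p)\ge p\log_q\frac q{2p}\ge p(1+L/2),\]
there are $O(h_q(p)n)$ checks in all, with an absolute implied constant.

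With probability tending to one, $\rr$ has weight at most $z$. Fix such a word. Apply Lemma~\ref{exp}, with $N=z$ and $\varepsilon=1/8$, to a fixed set of $z$ nodes containing $S$. With probability at least $1-1/z$, every $S'\subseteq S$ has at least $7d|S'|/8$ neighbors in the random graph. By Hall's theorem we can then assign to each $i\in S$ exactly $7d/8$ of its checks, no check being assigned twice. Sum Lemma~\ref{local}, with $a=r_i$, over all assigned pairs $ic$. The result has the form
\begin{equation}
\sum_j\sum_{a\ne0}\kappa_{j,a}f_{j,a}\ge0.\label{kappa}
\end{equation}

A node $j\in S$ meets at most $d/8$ checks assigned to other nodes, and each adds at most $2$ to a coefficient. So for $j\in S$,
\[\kappa_{j,r_j}\le-\frac{12d}8,\qquad\kappa_{j,a}\le-\frac{5d}8\quad(a\ne r_j).\]
For $j\notin S$, let $\nu_{j,a}$ count the checks $c\sim j$ of the random graph at which $H_{c,j}a=-H_{c,i}r_i$ for some $i\in S$. Then $\kappa_{j,a}\le d+\nu_{j,a}\le2d$. Let $B$ be the set of $j\notin S$ with $\nu_{j,a}>d/4$ for some $a\ne0$.

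Condition on the edges and weights at $S$. The $d$ groups contribute to $\nu_{j,a}$ independently, each with probability at most $z/(M(q-1))$. By the Chernoff bound,
\[\Pr(j\in B)\le q\Big(\frac{4\ee}{64(q-1)}\Big)^{d/4}\le q^{1-d/4}\le\frac{p^2}2.\]
These events are independent for different $j$. Hence $|B|\le p^2n$ with probability tending to one, uniformly in $\rr$.

Now subtract the left side of (\ref{kappa}) from $\frac{11d}8\Delta(\rr,F)$. In the difference, the coefficient of $f_{j,a}$ with $a\ne0$ is at least $d/8$ for $j\notin B$, and at least $-5d/8$ for $j\in B$. The appended checks give $\omega(B)\le\omega([n])/7$. So every nonzero pseudocodeword satisfies
\[11\,\Delta(\rr,F)\ge\omega([n])-6\,\omega(B)>0.\]
The error probability averaged over the ensemble thus tends to zero, and some sequence of matrices does as well. Splitting the checks makes the row weights bounded.
\end{IEEEproof}

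\subsection{Cycle codes over large fields}

The constant in Theorem~\ref{random} is large. For large $q$, codes of column weight two do much better. The cycle code of a $k$-regular graph $(V,E)$ has a variable on each of the $n=|E|$ edges and a parity check at each vertex. We allow arbitrary nonzero coefficients in the checks.

\begin{theorem}\label{cycle}
{\em Let $k\ge3$, $0<p<1/(k-1)$ and $\varepsilon>0$. There is $q_0$ such that the following holds for all prime powers $q\ge q_0$. To any sequence of cycle codes over $GF(q)$ on $k$-regular graphs of girth tending to infinity, one can append at most $\varepsilon n$ checks, keeping all degrees bounded, so that the block error probability under LP decoding tends to zero. The resulting rate is at least $1-2/k-\varepsilon$.}
\end{theorem}

\begin{IEEEproof}
Fix an integer $\ell$, to be chosen at the end, and assume that the girth exceeds $k\ell$. Given $\rr$, call the values $0$ and $r_j$ {\em plain} for the edge $j$, and all other values {\em foreign}.

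A {\em cluster} is a connected set of at most $k\ell$ vertices; it induces a tree. Its boundary edges are those with exactly one end in it. A {\em filling} assigns values to the edges that meet a cluster so that all checks in the cluster hold. A vertex is {\em bad} if it lies in a cluster that has a nonzero filling with plain values on all boundary edges. Otherwise it is good.

In a filling, the boundary values determine the inner ones, and they satisfy one linear equation whose coefficients are all nonzero. So a nonzero filling with plain boundary forces a nontrivial linear relation among the error values. Given $S$, each such relation holds with probability at most $1/(q-1)$. The number of relations relevant to a vertex is bounded in terms of $k$ and $\ell$. Therefore
\begin{equation}
\Pr(u\mbox{ is bad})=O_{k,\ell}(1/q).\label{bad}
\end{equation}

\underline{Step 1: a local inequality.} Let $j=uv$ be an edge and $a$ a foreign value. Consider the clusters that contain $v$ but not $u$, and have a filling with $a$ on $j$ and plain values on the other boundary edges. Let $m$ be their least size (infinite if there is none), and put $y(j,v,a)=\min\{m/\ell,1\}$. Define
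\[\pi_u(j,a)=1+y(j,v,a)-y(j,u,a).\]
Then $\pi_u(j,a)\ge y(j,v,a)\ge0$ and $\pi_u(j,a)+\pi_v(j,a)=2$.

Let $u$ be good, and let $\xx$ be a nonzero assignment to the edges at $u$ that satisfies its check. Let $J$ be the set of those edges whose values are foreign. We claim that
\begin{equation}
\sum_{j\in J}\pi_u(j,x_j)\ge2-1/\ell.\label{pay}
\end{equation}

For $j=uv_j\in J$, put $y_j=y(j,v_j,x_j)$. If $y_j<1$, fix a cluster $T_j$ of size $\ell y_j$ and a filling that attain it. By the girth assumption these clusters are disjoint and non-adjacent, and $T_j$ contains no neighbor of $u$ other than $v_j$.

If $y_j<1$ for all $j\in J$ (in particular, if $J$ is empty), then gluing the fillings to $\xx$ shows that $u$ is bad. So $y_j=1$ for some $j\in J$. For this $j$,
\[y(j,u,x_j)\le\frac1\ell+\sum_{i\in J\setminus\{j\}}y_i.\]
This is trivial if one of these $y_i$ equals $1$. Otherwise it follows by gluing the clusters $T_i$, $i\ne j$, to $u$. Hence $\pi_u(j,x_j)\ge2-1/\ell-\sum_{i\ne j}y_i$. Adding $\pi_u(i,x_i)\ge y_i$ for $i\ne j$ proves (\ref{pay}).

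\underline{Step 2: summation.} Let $F$ be a nonzero pseudocodeword, and let $\mu_u$ be the probability that the local word at $u$ is nonzero on some edge at $u$. The total mass of $F$ on foreign values is $\Delta+\omega(S)$. Average (\ref{pay}) over the local words and sum over the good vertices. Since $\pi_u+\pi_v=2$ on each edge,
\[\Delta+\omega(S)\ge\Big(1-\frac1{2\ell}\Big)\sum_{u\ \mathrm{good}}\mu_u.\]

Let $U$ consist of the bad vertices and of the vertices whose component in the error graph $(V,S)$ has more than $\ell$ vertices. A component $T$ with at most $\ell$ vertices is a tree. Root it at a vertex with the largest $\mu_u$, and bound $\omega_j$ for each of its edges by the value of $\mu$ at the end farther from the root. These edges then have total mass at most $(1-1/\ell)\mu(T)$. In the larger components, use $\omega_{uv}\le(\mu_u+\mu_v)/2$. This gives
\[\omega(S)\le(1-1/\ell)\,\mu(V)+\frac k2\,\mu(U),\]
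and so $\Delta\ge\mu(V)/(2\ell)-k\mu(U)$.

Let $B$ be the set of edges that meet $U$. Since $\mu_u\le\sum_{j\ni u}\omega_j\le k\mu_u$, we conclude that
\begin{equation}
\Delta(\rr,F)\ge\frac{\omega(E)}{k\ell}-2k\,\omega(B).\label{final}
\end{equation}

\underline{Step 3: choice of parameters.} As $p(k-1)<1$, the component of a vertex in $(V,S)$ is dominated by a subcritical branching process. It has more than $\ell$ vertices with probability at most $A\theta^\ell$, where $A$ and $\theta<1$ depend only on $k$ and $p$.

Put $\zeta=8A\theta^\ell$ and $\xi=1/(3k^2\ell)$. Choose $\ell$ so large that $\zeta\le1/4$ and Theorem~\ref{extra} uses at most $\varepsilon n$ rows, and append those rows. Then choose $q_0$ so that the probability in (\ref{bad}) is at most $A\theta^\ell$ for $q\ge q_0$.

Each edge now lies in $B$ with probability at most $\zeta/2$. This event depends only on the received symbols within a bounded distance, so $|B|$ has variance $O(n)$. Thus $|B|\le\zeta n$ with probability tending to one. In that case $\omega(B)\le\xi\,\omega(E)$, and (\ref{final}) gives $\Delta(\rr,F)>0$ for every nonzero $F$.
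\end{IEEEproof}

\begin{remark}
The value $1/(k-1)$ is the percolation threshold of the $k$-regular tree, which is also the limit for correcting erasures with these cycle codes. Binary cycle codes tolerate an error probability of only about $1/(4k^2)$ for large $k$, even under ML decoding (see \cite{ap26}). The LP guarantee in \cite{ap26} needs no appended checks and allows arbitrary error values, but it does not capture the gain in $q$.
\end{remark}

Taking $\varepsilon$ small and $p$ close to $1/(k-1)$, the codes of Theorem~\ref{cycle} correct a fraction of random errors close to $(1-R)/(1+R)$. By Theorem~\ref{upper}, every parity-check matrix of that rate, over any field, has $w_{\min}/n=O(1/(k\ln k))$. The ratio of the two quantities grows at least like $\ln k$.

\section{Conclusions}

The redundancy needed for minimum pseudocodeword weight $\delta n$ was shown to have order $\delta+\frac\delta s\ln\frac1\delta$, for linear constraints with $o(n)$ equations each on symbols of dimension $s$. The size of the field does not enter. Against random errors, on the other hand, LP decoding obtains the full benefit of a large field up to a constant factor. For non-binary codes, $w_{\min}$ therefore measures worst-case behavior and can greatly understate performance on the channel.

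The best constants in Theorems~\ref{upper} and \ref{random} are not determined here. It is also open whether (\ref{main}) holds for graphs with hidden state variables, and whether the appended checks in Theorem~\ref{cycle} can be omitted for suitable graphs.

\end{document}
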